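# Dynamic Separable Non-negative Matrix Factorization in Polylogarithmic Amortized Time for Well-Conditioned Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable Non-negative Matrix Factorization asks for $k$ anchor rows whose conical hull contains every row of an $m\times n$ matrix. The known quantum and quantum-inspired algorithms find them in polylogarithmic time only under a strong gap assumption on their sampling probabilities. We study what a data structure with fast entry updates can achieve without this assumption.

Suppose that at each query the matrix is separable and its normalized anchors have condition number at most $\kappa$. For any operation sequence fixed in advance, our data structure finds the exact anchors in expected amortized time $2^{O(\kappa^{18})}\,\mathrm{poly}(k,\log mn)$ per update or query, up to factors polynomial in the word length. It also tolerates small noise. Under the randomized Strong Exponential Time Hypothesis, an exponential dependence on $\kappa$ is necessary: no data structure achieves time $2^{o(\kappa^2)}\mathrm{poly}(k)\,m^{1-\Omega(1)}$. If rows are only appended, the dependence on $\kappa$ disappears, and the anchors of any exactly separable rank-$k$ window of rows can be reported in amortized time polynomial in $k$ and the word length.

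## 1 Introduction

A Non-negative Matrix Factorization (NMF) expresses the rows of $A\in\mathbb R_{\ge0}^{m\times n}$ as non-negative combinations of a few non-negative vectors. The problem is NP-hard [Vav09]. It becomes tractable under *separability* [DS03, AGKM12], which says that those vectors occur among the rows of $A$. After $\ell_1$-normalization, the rows of a separable matrix with $k$ independent anchors lie in a simplex whose vertices are the anchors.

Reading all $m$ rows is expensive when the data keep changing and the anchors are requested repeatedly. We therefore ask whether the matrix can be stored so that entry updates and anchor queries both take time polynomial in $k$ and $\log mn$.

### 1.1 Related work

The linear programs of [AGKM12], the successive projection algorithm [GV14] and the single-pass method of [BLRG14] all process every row. Dynamic convex hulls with polylogarithmic update time are known in dimensions two and three [OvL81, Cha10]. Dynamic linear algebra can maintain a basis [BKZ26], but a basis need not consist of anchors.

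Divide-and-Conquer Anchoring [ZBT13] finds anchors as the extreme points of random projections. It can be made dynamic by keeping one heap per direction, and it then needs no gap assumption. However, it needs many directions (see [BKK24] for general bounds). Take orthogonal anchors, one of length $1/\kappa$ and the others of length $1$. By the Gaussian tail estimate, for fixed $\kappa$ a random direction selects the short anchor with probability $k^{-\kappa^2+o(1)}$. So the degree of the polynomial in $k$ grows with $\kappa$.

Du et al. [DLL+18] replaced the projection step by quantum sampling. Chen, Li, Sun, Yuan and Zhang [CLS+19], whose paper is our starting point, dequantized this algorithm with the tools of [Tan19]. Their data structure supports entry updates and $\ell_2$-norm sampling, and their query time is $\mathrm{poly}(k,\kappa(A),\log mn)$. The analysis assumes an inverse-polylogarithmic gap between the two largest sampling probabilities of each projection. This is a real restriction. If the rows are $(1,0)$, $(0,1)$ and equally many copies of $(\frac13,\frac23)$ and $(\frac23,\frac13)$, then $\kappa(A)=O(1)$ and every sampling probability is $O(1/m)$.

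We prove three results, with no assumption on gaps or on how many rows lie near an anchor. All time bounds are amortized, operation sequences are fixed in advance, and separability is required only of the matrices that are queried.

- **Arbitrary entry updates (Theorem 1).** If the normalized anchors have condition number at most $\kappa$, the time per operation is $2^{O(\kappa^{18})}$ times a polynomial of *absolute* degree in $k$ and the word length. Small noise is allowed.
- **Windows (Theorem 2).** For an append-only matrix, queries on exactly separable windows need no bound on $\kappa$. The same holds for a matrix that only loses rows.
- **Lower bound (Theorem 3).** With arbitrary updates, the factor depending on $\kappa$ cannot be $2^{o(\kappa^2)}$, unless randomized SETH fails. Under the same hypothesis, no data structure attains $\mathrm{poly}(k,\kappa(A),\log mn)$ time on all separable inputs.

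The idea behind Theorem 1 is that near a vertex of a well-conditioned simplex, a Euclidean bound implies an $\ell_1$ bound on barycentric coordinates, with no loss in $k$. The answer to one query therefore provides a sparse code for every cluster of points that the query had to read. Later queries search those clusters through their codes, even if all anchors have changed in the meantime.

We borrow several general techniques: deferred data structuring [KMR88], the logarithmic method [BS80], data-dependent hashing [AR15], randomly shifted grids [Aro98], inclusion–exclusion over subsets [BHKK09] and maximum-volume bases [AK08]. The lower bound starts from the reductions of [Wil05, Rub18].

### 1.2 Organization

Section 2 defines the model. Section 3 presents and analyzes the main algorithm. Section 4 treats windows, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

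### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1^\perp$ for the vectors whose entries sum to zero. Throughout, $k\ge2$. For points $w_1,\dots,w_k$, let $\sigma$ and $\sigma^+$ be the minimum and maximum of $\|\sum_i\beta_iw_i\|$ over unit vectors $\beta\in\mathbf 1^\perp$.

The *condition number* of these points is $\sigma^+/\sigma$. For linearly independent points, it is at most the usual condition number of the matrix with rows $w_i$. It is a different quantity from $\kappa(A)$, the ratio of the extreme non-zero singular values of the whole matrix.

**Definition 1.** A finite multiset $P$ is *$(k,\kappa,\epsilon)$-separable* if there are anchors $w_1,\dots,w_k$ with $\sigma>0$ and $\sigma^+\le\kappa\sigma$ such that

- every point of $P$ is within $\epsilon$ of $\Delta=\mathrm{conv}(w_1,\dots,w_k)$, and
- every $w_i$ is within $\epsilon$ of a point of $P$.

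A non-negative matrix is $(k,\kappa,\epsilon)$-separable if its $\ell_1$-normalized non-zero rows are.

The case $\epsilon=0$ is exact separability with rank $k$.

### 2.2 Dynamic Model

The matrix starts at zero, and its entries are non-negative $b$-bit integers. The data structure is given $k$, $\kappa$, a failure probability $\delta$ and a bound $N$ on the number of operations. There are two operations.

- An *update* overwrites one entry.
- A *query* supplies a $b$-bit rational $\epsilon\ge0$ for which the current matrix is promised to be $(k,\kappa,\epsilon)$-separable. It asks for one row near each anchor.

Between queries the matrix is arbitrary. The operation sequence does not depend on the random choices of the data structure. By *word length* we mean $b+\log(mnN/\delta)$.

### 2.3 Reduction to Few Dimensions

Let $d=O(k+\log(mN/\delta))$ be a sufficiently large perfect square, and let $G\in\{\pm1/\sqrt d\}^{d\times n}$ be uniformly random.

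**Lemma 1.** With probability $1-\delta$, the following holds at every query. The images under $G$ of the normalized rows are $(k,3\kappa,3\epsilon/2)$-separable with anchors $Gw_i$, and $\sigma$ decreases by at most a factor $2$. If the image of a row is within $E$ of $Gw_i$, then the row is within $2E+4\epsilon$ of $w_i$.

*Proof.* We use the standard embedding bound for sign matrices [Woo14]. For a fixed subspace of dimension $j$, if $d\ge C(j+\log(1/\delta'))$, then with probability $1-\delta'$ all its vectors satisfy $\frac12\|u\|\le\|Gu\|\le\frac32\|u\|$.

At each query, apply this to the span of the anchors and to each of the at most $m+k$ difference vectors in Definition 1. This gives the first two claims. For the last, let $\bar x\in\Delta$ be nearest to the row. Then $\|\bar x-w_i\|\le2(E+3\epsilon/2)$, and the row is within $\epsilon$ of $\bar x$. ∎

We generate each column of $G$ when it is first needed, and store $Ga$ and $\|a\|_1$ for each row $a$. An entry update then becomes at most one deletion and one insertion in a multiset $P\subset\mathbb Q^d$.

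In Sections 3 and 4 we condition on Lemma 1 and work with $P$. In the proofs, $\kappa,\epsilon,\sigma$ and the bit length $b$ refer to these sketched points, and $\mathrm{poly}$ denotes a polynomial in $d$, $b$ and $\log N$.

## 3 Lazy Anchor Seeking Algorithm

### 3.1 Description of Algorithm

Set
$$K=6\kappa,\quad \eta=\frac1{400K^2},\quad \alpha=\frac1{2\cdot10^5K^4},\quad \zeta=(13\alpha K)^2,\quad \tau=\frac{\zeta\eta}{1200},\quad \theta=\frac{\tau^2}{K^2},\quad T=\Big\lceil\frac{12}\theta\Big\rceil .$$
Thus $\zeta=\Theta(\kappa^{-6})$, $\tau=\Theta(\kappa^{-8})$ and $T=\Theta(\kappa^{18})$. We describe queries that satisfy
$$0<E:=\frac{600\epsilon}{\zeta}\le\frac{\tau\sigma}{16\sqrt k}.\tag{1}$$
The exact case is reduced to this one at the end of the section.

**Scale.** We keep a uniformly random reference point of $P$, together with a heap of squared distances to it. An inserted point becomes the reference with probability $1/|P|$, and a deleted reference is replaced uniformly. The heap is rebuilt with probability $O(1/|P|)$ per update, so its expected cost is $\mathrm{poly}$.

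Let $\rho$ be the largest distance to the reference, and let $r_0$ be the power of two in $[4\rho,8\rho)$. At a query, $\sqrt2\sigma-2\epsilon\le\operatorname{diam}P\le2\kappa\sigma$. Hence
$$\operatorname{diam}P\le r_0/2,\qquad r_0/(3K)\le\sigma\le r_0.\tag2$$

**Blocks and trees.** The binary expansion of the number of insertions so far divides them into $O(\log N)$ dyadic ranges. The surviving points of one range form a *block*. A block only loses points, and its data are discarded when ranges merge.

A block has one tree for each value of $r_0$ that has occurred at a query during its life. The root is created at the first such query and holds the whole block. Nodes at level $\ell$ have *radius* $r_\ell=2^{-\ell}r_0$. A new node is *raw*, meaning that it is just a list of points. It may later be *indexed*, and only then does it get children.

**Indexing.** A node of radius $r$ is indexed using the output $x_1,\dots,x_k$ of a query. Let $\sigma'$ be the value of $\sigma$ for these points, and let $\tilde\sigma$ be the power of two in $(\sigma'/2,\sigma']$. Let $U$ be the matrix with columns
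$$u_j=\Big(x_j-\frac1k\sum_ix_i\Big)\Big/\tilde\sigma .$$
Fix a point $c$ of the node. For $x\in\mathbb R^d$ define
$$z(x)=\arg\min\big\{\|x-c-Uz\|:\ z\in\mathbf 1^\perp,\ \|z\|_1\le12r\big\}.$$
This is a convex quadratic program, solvable in polynomial time [KTK80]. Each point receives two codes.

- The *coarse code* has entries $\lfloor z_j(x)/(\eta r)+s_j\rfloor$. The shifts $s_j$ are fresh, independent and uniform on the multiples of $2^{-h-2}$ in $[\frac14,\frac34)$, where $h=O(b+\log(d\kappa))$ bounds the depth of all trees. Points with the same coarse code form a raw child.
- The *fine code* $f(x)$ is $z(x)/(\theta r)$ with each entry rounded toward zero. It is an integer vector with $\|f(x)\|_1\le T$.

For a direction $y$ with $\|y\|\le1$, let $J=\{j:|\langle y,u_j\rangle|>\tau\}$ and
$$\mathrm{est}_y(x)=\langle y,c\rangle+\theta r\sum_{j\in J}f_j(x)\langle y,u_j\rangle .$$
An indexed node supports two operations, implemented in Lemma 2.

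- $\mathrm{Top}(y)$ returns a point of the node with the largest estimate.
- $\mathrm{List}(y,\lambda)$ returns the children that contain a point with estimate at least $\lambda$.

On a raw node, $\mathrm{Top}(y)$ scans the list and returns an exact maximizer of $\langle y,\cdot\rangle$. Empty nodes are ignored.

> **Algorithm 1: Lazy Anchor Seeking**
>
> 1. Compute $r_0$ and create any missing roots of radius $r_0$. Only trees with this root radius are used below. Let $H$ be the last level with $\tau r_H\ge4\epsilon$.
> 2. For $s=0,\dots,k-1$:
>    - **Project.** Let $o=x_1$, or any point of $P$ if $s=0$. Let $\Pi$ be the orthogonal projector with kernel $\mathrm{span}\{x_i-x_1:i\le s\}$. Put $F(x)=\|\Pi(x-o)\|^2$ and start at $x=o$.
>    - **Climb.** Let $g=\Pi(x-o)$. The candidates are all points of raw roots, and the points $\mathrm{Top}((g+v)/r_0)$ of each indexed root, for the $2k$ vectors $v=\alpha\Pi(c-x\pm12r_0u_j)$ of that root. If a candidate $x'$ has $F(x')>F(x)+\zeta r_0^2$, set $x=x'$ and repeat this step.
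>    - **Descend.** Put $y=g/r_0$ and call the roots *live*. For $\ell=0,\dots,H$, call $\mathrm{Top}(y)$ on the live nodes of level $\ell$. Let $\hat x$ be the point with the largest $\langle y,\cdot\rangle$ returned so far in this descent. If $\ell<H$, the live nodes of the next level are those returned by $\mathrm{List}(y,\langle y,\hat x\rangle-17\tau r_\ell)$ on the indexed live nodes.
>    - Set $x_{s+1}=\hat x$.
> 3. Index every raw node that was scanned, using $x_1,\dots,x_k$. Return these points.

### 3.2 Analysis

**Theorem 1 (Main Result).** There is an absolute constant $c_0>0$ with the following property. Consider any $N$ operations in the dynamic model in which every query has $\epsilon\le c_0\sigma/(\kappa^{14}\sqrt k)$. With probability at least $1-\delta$ over $G$, every query returns $k$ rows that, after normalization and in some order, are within $O(\kappa^6\epsilon)$ of the $k$ anchors, and the expected total time is
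$$N\cdot2^{O(\kappa^{18})}\cdot\mathrm{poly}\big(k,b,\log(mnN/\delta)\big).$$
Queries with $\epsilon=0$ return the exact anchors.

#### Correctness

We prove the following invariant by induction on the queries.

**Invariant.** The points of a node of radius $r$ have diameter at most $r$. If the node is indexed, then $\|z\|\le\|Uz\|\le K\|z\|$ for all $z\in\mathbf 1^\perp$, and $\|x-c-Uz(x)\|\le\tau r$ for all its points $x$.

New roots satisfy the invariant by (2), and deletions preserve it. Since $U\mathbf 1=0$, it also gives $\|U\|\le K$.

**Lemma 2.** At an indexed node of radius $r$, every point satisfies
$$|\mathrm{est}_y(x)-\langle y,x\rangle|\le17\tau r .$$
Indexing takes $2^{O(T)}\mathrm{poly}$ time per point. A deletion or a call to Top takes $2^{O(T)}\mathrm{poly}$ time. A call to List takes this time multiplied by one plus the number of children returned.

*Proof.* The vector $z(x)-\theta rf(x)$ has $\ell_\infty$-norm at most $\theta r$ and $\ell_1$-norm at most $12r$. Its image under $U$ therefore has length at most $Kr\sqrt{12\theta}\le4\tau r$. Dropping the coordinates outside $J$ costs at most $12\tau r$. The residual in the invariant costs at most $\tau r$. This proves the error bound.

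Since $\|U^Ty\|\le K$, we have $|J|\le K^2/\tau^2\le T$. The estimate depends only on the restriction of $f(x)$ to $J$. Call an integer vector supported in $J$ with $\ell_1$-norm at most $T$ a *pattern*. There are at most $2^T\binom{2T}T\le8^T$ patterns.

Number the points so that each child occupies an interval. For a dyadic interval $I$ and an integer vector $\pi$, let $C(I,\pi)$ count the points in $I$ whose fine code agrees with $\pi$ on the support of $\pi$. Each point contributes to $O(2^T\log N)$ counters. We keep the non-zero counters in a balanced search tree. They do not depend on $y$.

The number of points in $I$ whose code restricted to $J$ equals a pattern $\pi$ is
$$\sum_{\pi'}(-1)^{|\mathrm{supp}\,\pi'|-|\mathrm{supp}\,\pi|}\,C(I,\pi'),$$
where $\pi'$ ranges over the patterns that agree with $\pi$ on $\mathrm{supp}\,\pi$. Indeed, a point that agrees with $\pi$ there and has $e$ further non-zero entries in $J$ contributes $\sum_i(-1)^i\binom ei$. This is $1$ for $e=0$ and $0$ otherwise.

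With $O(\log N)$ such counts we can find the first point after a given position that has a given pattern. Top tries every pattern. List tries every pattern whose estimate is at least $\lambda$, and after each point found it skips to the end of that point's child. ∎

The next two lemmas form an induction on $s$. Suppose that $\|x_i-w_i\|\le E$ for all $i\le s$, after renumbering the anchors.

**Lemma 3.** Climb stops after $O(1/\zeta)$ rounds. Its final direction $y$ has $\|y\|\le1$, and there is an index $p>s$ such that
$$\langle y,w_p-w_i\rangle\ge\zeta\|w_p-w_i\|\qquad\text{for all }i.\tag3$$

*Proof.* Rescale so that $r_0=1$. Then $F\le1/4$ on $P$, which bounds the number of rounds, and $\|g\|\le1/2$. A non-empty indexed root has $\|c-x\|\le2$, so $\|v\|\le13\alpha K=\sqrt\zeta\le1/2$. Thus every call to Top has a direction of length at most $1$. From (1), (2) and the choice of parameters,
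$$E\le\zeta,\qquad35\tau\le\zeta,\qquad8\zeta\le\alpha(\sigma/4)^2.\tag4$$

We first show that at termination
$$\langle g,x'-x\rangle+\alpha\|\Pi(x'-x)\|^2\le2\zeta\qquad\text{for all }x'\in P.\tag5$$
We have $F(x')-F(x)=2\langle g,x'-x\rangle+\|\Pi(x'-x)\|^2$. This gives (5) for points of raw roots, because they are all candidates.

Now let $x'$ lie in an indexed root, and let $x''$ be the candidate of that root for a vector $v$. Since $v=\Pi v$,
$$\zeta\ge F(x'')-F(x)\ge2\langle g+v,x''-x\rangle-\|v\|^2 .$$
Together with Lemma 2, this gives $\langle g+v,x'-x\rangle\le\zeta+34\tau$. The inequality extends to convex combinations of the $2k$ vectors $v$. One such combination is $\alpha\Pi(c-x+Uz(x'))$, because $\|z(x')\|_1\le12$. By the invariant, it is within $\alpha\tau$ of $\alpha\Pi(x'-x)$. So the left side of (5) is at most $\zeta+35\tau\le2\zeta$.

Next, put $w_i'=x_i$ for $i\le s$. For $i>s$, let $w_i'\in P$ be within $\epsilon$ of $w_i$. Every $w_i'$ is within $E$ of $w_i$, and $\sqrt kE\le\sigma/2$. Hence $\|\sum_i\beta_iw_i'\|\ge\sigma\|\beta\|/2$ on $\mathbf 1^\perp$. It follows that
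$$\|\Pi(w_i'-w_j')\|\ge\sigma/2\qquad\text{if }i\ne j\text{ and }\max(i,j)>s,$$
because this vector is such a combination with a coefficient $\pm1$.

Let $p$ maximize $\langle g,w_p'\rangle$. The point $x$ is within $2E$ of $\mathrm{conv}(w_1',\dots,w_k')$, so
$$\langle g,w_p'-x\rangle\ge-2E\|g\|\ge-E.\tag6$$
By (5), $\alpha\|\Pi(w_p'-x)\|^2\le3\zeta$, and (4) gives $\|\Pi(w_p'-x)\|\le\sigma/4$. If $i\ne p$ and $\max(i,p)>s$, then $\|\Pi(w_i'-x)\|\ge\sigma/4$. For these $i$, (4) and (5) give
$$\langle g,x-w_i'\rangle\ge6\zeta.\tag7$$

Suppose that $p\le s$. Then $\Pi(w_p'-x)=-g$, so (6) gives $\|g\|\le2E$. The left side of (7) for $i=k$ is then at most $E$, a contradiction.

So $p>s$, and (7) holds for every $i\ne p$. Adding (6) and passing to the true anchors gives $\langle g,w_p-w_i\rangle\ge6\zeta-2E\ge\zeta$. Since $\|w_p-w_i\|\le1$, this proves (3). ∎

**Lemma 4.** Every live node of level $\ell\ge1$ contains a point within $\eta r_{\ell-1}/16$ of $w_p$. Moreover, $\|x_{s+1}-w_p\|\le E$.

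*Proof.* By (1) and (2), $H\ge0$. Let $x^*$ maximize $\langle y,\cdot\rangle$ over $P$, with value $M$.

We claim that at the start of every level, either $x^*$ lies in a live node or a point of value $M$ has already been returned. This is true at the roots. Suppose that $x^*$ lies in a live node of level $\ell$. If the node is raw, Top returns a point of value $M$. If it is indexed, List retains the child containing $x^*$, since $\mathrm{est}_y(x^*)\ge M-17\tau r_\ell$. This proves the claim.

After the calls to Top at level $\ell$, we therefore have $\langle y,\hat x\rangle\ge M-34\tau r_\ell$. Every listed child contains a point of value at least $M-68\tau r_\ell$.

Let $x\in P$ have value at least $M-68\tau r_\ell$, and let $\bar x\in\Delta$ be nearest to it. We have $M\ge\langle y,w_p\rangle-\epsilon$. By (3) and convexity,
$$\zeta\|w_p-\bar x\|\le\langle y,w_p-\bar x\rangle\le2\epsilon+68\tau r_\ell .$$
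Since $\epsilon\le\tau r_\ell$, we get $\|x-w_p\|\le71\tau r_\ell/\zeta\le\eta r_\ell/16$. This proves the first statement. For the second, apply the same bound to the final $\hat x$ and use $r_H<8\epsilon/\tau$. ∎

So the query returns one point within $E$ of each anchor. It remains to restore the invariant.

**Lemma 5.** Step 3 preserves the invariant.

*Proof.* Replacing the anchors by the output changes $\sigma$ and $\sigma^+$ by at most $\sqrt kE\le\sigma/16$. This gives the required bounds on $U$, and also $\tilde\sigma\le17\sigma/16$.

Consider a scanned node of radius $r\ge r_H$. All its points are within $2r$ of a single anchor $w_p$. This follows from (2) for a root and from Lemma 4 otherwise. Let $x$ be one of its points, and let $\bar x=\sum_i\lambda_iw_i$ be the nearest point of $\Delta$. Then $\|\bar x-w_p\|\le2r$. Because $\lambda$ is a probability vector,
$$\|\lambda-e_p\|_1=2(1-\lambda_p)\le2\|\lambda-e_p\|\le4r/\sigma .$$
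The same holds for $c$. Hence $\bar x-\bar c=\sum_i\beta_iw_i$ for some $\beta\in\mathbf 1^\perp$ with $\|\beta\|_1\le8r/\sigma$. The vector $z=\tilde\sigma\beta$ is feasible in the definition of $z(x)$, and
$$\|x-c-Uz\|\le2\epsilon+\|\beta\|_1E\le\tau r/2+\tau r/2=\tau r.$$

Finally, let $x$ and $x'$ have the same coarse code. Then $z(x)-z(x')$ has $\ell_\infty$-norm at most $\eta r$ and $\ell_1$-norm at most $24r$. So
$$\|x-x'\|\le Kr\sqrt{24\eta}+2\tau r\le r/2,$$
which is the diameter bound for the children. ∎

#### Complexity and Success Probability

**Lemma 6.** Fix a query, an anchor $w_p$, a tree and a level $\ell\ge1$. The expected number of nodes of level $\ell$ containing a point within $\eta r_{\ell-1}/16$ of $w_p$ is at most $e^{192/\eta}$.

*Proof.* Condition on the choices of reference points, which are independent of the shifts. The ball $B$ of radius $\eta r_{\ell-1}/16$ around $w_p$ is then fixed. Define the *cell* of a node as the set of $x\in\mathbb R^d$ that the coarse codes of its ancestors route to it.

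Consider the moment when a node of level $i<\ell$ is indexed, and condition on everything except its new shifts. The map $x\mapsto c+Uz(x)$ is the projection onto a convex set. Hence
$$\|z(x)-z(x')\|\le\|U(z(x)-z(x'))\|\le\|x-x'\| .$$
Put $q=\ell-1-i$. On $B$, each coordinate $z_j/(\eta r_i)$ stays within $2^{-q}/16$ of its value at $w_p$.

If $|z_j(w_p)|<\eta r_i/8$, then entry $j$ of the coarse code is zero throughout $B$. There are at most $96/\eta$ other coordinates, because $\|z(w_p)\|_1\le12r_i$. Each of their code entries takes at most two values on $B$. It takes two with probability at most $2^{-q}$, independently of the others. So the expected number of children whose cells meet $B$ is at most
$$\gamma_i=(1+2^{-q})^{96/\eta}.$$

Which nodes get indexed, and with which matrices, can depend on earlier shifts. We handle this with a potential. Give weight $\gamma_i\gamma_{i+1}\cdots\gamma_{\ell-1}$ to each raw node of level $i<\ell$ whose cell meets $B$. Give weight $1$ to each node of level $\ell$ whose cell meets $B$. By the bound above, indexing a node does not increase the total weight in conditional expectation. The initial weight is $\prod_{i<\ell}\gamma_i\le e^{192/\eta}$. ∎

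*Proof of Theorem 1.* For $\epsilon>0$ and small enough $c_0$, the sketched points satisfy (1). Correctness follows from Lemma 1 and Lemmas 3–5. Only the choice of $G$ can cause an error.

If $\epsilon=0$, distinct points of $P$ are at distance at least $2^{-2b}$, and $\sigma\ge2^{-2b}/(2\kappa)$. We run the algorithm with a positive value $\epsilon=2^{-2b}/(k\kappa)^{O(1)}$ for which (1) holds and $E<2^{-2b}$. Its output is then exact. In both cases, the depth of the trees and the number of possible values of $r_0$ are $O(b+\log(d\kappa))$.

A query makes $k$ climbs and $k$ descents in $O(\log N)$ trees. Apply Lemmas 4 and 6, summing over all $k$ possible anchors in each descent. With Lemma 2, the expected time that the query spends at indexed nodes is $2^{O(T)}\mathrm{poly}$.

The remaining work is charged to insertions. An inserted point belongs to $O(\log N)$ blocks during its life, and to one node per level in each of their trees. A node is scanned during at most one query, because it is indexed when that query ends. During that query it is scanned $O(k/\zeta)$ times. Scanning, indexing and deletion therefore cost $2^{O(T)}\mathrm{poly}$ per inserted point.

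Each matrix $U$, projector and direction is computed directly from $O(k)$ input points, so all numbers have polynomial length. Since $T=O(\kappa^{18})$, the theorem follows. ∎

## 4 Windows without a Condition Number

Now suppose that non-zero rows are only appended. A query names an interval of row indices, called a *window*. The rows of the window are promised to be exactly separable, with rank $k$ and $k$ anchors. Different windows may have different anchors and different row spaces. Sliding windows are a special case.

### 4.1 Description of Algorithm

Append a coordinate $1$ to each sketched point, so that the vertices of a simplex are linearly independent. Each dyadic interval $I$ of indices stores a list of linear functionals, initially empty. Each functional has a range-maximum tree over the existing points of $I$. Ties are broken lexicographically by coordinates, so the winner in any window is a vertex of its convex hull.

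A query uses the smallest dyadic interval $I$ that contains its window. It collects the winners in the window for all functionals stored at $I$. If there are $k$ distinct winners, it returns them.

Otherwise the query is a *miss*. It then computes the vertices $v_1,\dots,v_k$ directly, by repeatedly taking the point farthest from the span of those already chosen, again with lexicographic ties. It adds to $I$ functionals $y_1,\dots,y_k$ with $y_j(v_i)=1$ for $i=j$ and $y_j(v_i)=0$ otherwise.

### 4.2 Analysis

**Theorem 2.** Consider a fixed sequence of $N$ row appends and queries on exactly separable rank-$k$ windows, producing a matrix $A$ with $b$-bit entries. With probability at least $1-\delta$, all queries return the exact anchors in total time
$$(N+\mathrm{nnz}(A))\cdot\mathrm{poly}\big(k,b,\log(nN/\delta)\big).$$
The same bound holds if the appends are followed by arbitrary row deletions, provided that all queries come after the last append and concern the whole remaining matrix, under the same promise.

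The task is to bound the number of misses. For a vertex set $V=\{v_1,\dots,v_k\}$, define $\|\sum_i\beta_iv_i\|_V=\|\beta\|_1$. Call $V'$ *close* to $V$ if it has the same span and can be numbered so that $\|v_i'-v_i\|_V<1/2$ for all $i$. In that case $y_j(v_j')>1/2>y_j(v_i')$ for $i\ne j$. So the functionals of $V$ find all of $V'$.

**Lemma 7.** Let $\mathrm{conv}\,V'\subseteq\mathrm{conv}\,V$ be simplices with $k$ vertices and volume ratio at least $1-\xi$, where $\xi<1/3$. Then $V'$ can be numbered so that $\|v_i'-v_i\|_V\le2\xi$ for all $i$. Common vertices are matched to themselves.

*Proof.* Write $v_i'=\sum_jM_{ij}v_j$. The matrix $M$ is stochastic, and $|\det M|\ge1-\xi$. View its rows as the means of independent random standard basis vectors.

Expanding the determinant in all rows except row $i$ gives $|\det M|\le\max_jM_{ij}$. So each row has an entry of at least $1-\xi$. If two rows had this entry in the same column, expanding in all rows would give $|\det M|\le1-(1-\xi)^2<1-\xi$. These entries therefore define the required matching. ∎

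**Lemma 8.** There is a bound $L=\mathrm{poly}(d,b)$ with the following property. Among any $L$ separable rank-$k$ windows that cross the same midpoint, two have vertex sets that are each close to the other.

*Proof.* Put $\xi=1/(10k)$. Split each window at the midpoint into a left and a right part. Let $Y$ be the set of its vertices that occur in the left part, and let $X$ be the set of its other vertices.

For a set $S$ of points, let $\mu(S)$ be the largest volume of a parallelepiped spanned by a basis of $\mathrm{span}\,S$ chosen from $S$. The *type* of a window consists of

- the number $|Y|$;
- the rank and the value $\lfloor\log_2\mu\rfloor$ of each of its two parts;
- the value $\lfloor\xi^{-1}\ln\mu(X\cup Y)\rfloor$.

Squared volumes are non-zero Gram determinants of $b$-bit rational vectors. So there are only $\mathrm{poly}(d,b)$ types, and it suffices to consider windows of a single type.

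The left parts of two such windows are nested. They have the same span, and their values of $\mu$ differ by a factor less than $2$. By Cramer's rule, every point of the larger part has coefficients of absolute value at most $2$ in a maximum-volume basis of the smaller part. The same holds for right parts.

Hence $\|x\|_V\le2k$ whenever $x$ is a point and $V$ is a vertex set, each from any window of this type. For every basis $Z$ formed from such points,
$$\|\cdot\|_V\le2k\|\cdot\|_Z,\qquad\mu(Z)\le(2k)^k\mu(V).\tag8$$

If two of the windows are nested, Lemma 7 and (8) match their vertices within $4k\xi<1/2$ in both norms, and we are done. Otherwise, number the windows $1,\dots,q$ so that both endpoints increase.

For $i\le j$, the union of windows $i$ and $j$ consists of the left part of $i$ and the right part of $j$. We claim that its hull is a simplex with vertex set
$$Z_{ij}=Y_i\cup X_j .$$
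A vertex of this hull that occurs in the left part of $i$ is a vertex of window $i$, so it belongs to $Y_i$. Any other vertex occurs in the right part of $j$ and not in the left part of $j$, so it belongs to $X_j$. Thus the hull has at most $|Y_i|+|X_j|=k$ vertices. It contains a simplex with $k$ vertices, which proves the claim.

Both $Z_{11},Z_{12},\dots,Z_{1q}$ and $Z_{qq},Z_{q-1,q},\dots,Z_{1q}$ describe increasing chains of simplices. By (8), each chain has at most $k\ln(2k)/\xi$ steps in which the volume grows by a factor larger than $e^\xi$.

If $q-1>2k\ln(2k)/\xi$, there is therefore an index $j$ for which neither the step from $Z_{1j}$ to $Z_{1,j+1}$ nor the step from $Z_{j+1,q}$ to $Z_{jq}$ is of this kind. Lemma 7 matches $X_j$ with $X_{j+1}$ in the first step, and $Y_{j+1}$ with $Y_j$ in the second. By (8), all matched distances are at most $4k\xi<1/2$ in the norms of both windows $j$ and $j+1$. ∎

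*Proof of Theorem 2.* The proof of Lemma 1 shows that $G$ is injective on the span of every queried window with probability $1-\delta$. Every winner is then an anchor, so all answers are correct.

Every window handled at $I$ crosses the midpoint of $I$. A miss is never close to an earlier miss at $I$. By Lemma 8, there are fewer than $L$ misses at $I$, and each costs $|I|\cdot\mathrm{poly}$. The left half of every interval in use is already filled, so these intervals have total length $O(N\log N)$. Apart from sketching its row, each append takes $\mathrm{poly}$ time, as does each query that is not a miss.

For deletions, use a single list of functionals, with a heap for each. The queried simplices now decrease. By Lemma 7 with $\xi=1/5$, the volume at each miss is less than $4/5$ of the volume at the previous miss. So there are only $\mathrm{poly}(d,b)$ misses. ∎

## 5 Lower Bound for Arbitrary Updates

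Randomized SETH states that for every $\gamma>0$ there is a $q$ such that $q$-SAT on $v$ variables has no bounded-error algorithm with running time $O(2^{(1-\gamma)v})$. We use three published results.

1. The hypothesis implies the same statement for formulas with at most one satisfying assignment [CIKP08].
2. For fixed $q$ and $\gamma>0$, a $q$-CNF can be written in time $2^{\gamma v}\mathrm{poly}(v)$ as a disjunction of at most $2^{\gamma v}$ $q$-CNFs, each with $O(v)$ clauses [IPZ01].
3. For $2\le t\le u$, disjointness of two subsets of $[u]$ has a computationally efficient protocol of the following form [Rub18]. Merlin sends Alice $O(u\log t/t)$ bits. Alice and Bob share $\log_2u+O(1)$ random bits, and Bob sends Alice $O(t\log t)$ bits. For disjoint sets, some message from Merlin makes Alice always accept. For intersecting sets, she accepts with probability at most $1/2$, whatever Merlin sends.

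**Theorem 3.** Assume randomized SETH, and let $\gamma\in(0,1)$. No data structure in the dynamic model answers all queries correctly with probability $2/3$ in expected amortized time
$$2^{o(\kappa^2)}\,m^{1-\gamma}\,\mathrm{poly}(k,b,\log(mnN)).$$
This holds even for exact queries with $n\le2k$, $k=O(\log m)$, $\kappa=O(\sqrt k)$, and with both the entries and $\kappa(A)$ bounded by $\mathrm{poly}(k)$. The implied constants may depend on $\gamma$.

*Proof.* **From formulas to inner products.** Take a $q$-CNF with at most one solution, and sparsify it into $2^{\gamma v/16}$ formulas. For each of them, split the variables into halves. Associate with each of the $S=2^{v/2}$ assignments to a half the set of clauses that it fails to satisfy. Solutions correspond to disjoint pairs of sets, so there is at most one such pair.

Choose a constant $t$ for which Merlin has at most $2^{\gamma v/16}$ messages, and try each message in turn. Let $R\ge2$ be the number of random strings. Let $D$ be the number of pairs consisting of a random string and a message of Bob. Then $D=\Theta(R)=O(v)$.

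Encode each set of Bob by the vector $x\in\{0,1\}^D$ that marks the messages he sends. Encode each set of Alice by the vector $y\in\{0,1\}^D$ that marks the messages she accepts. If a solution exists, then for the correct sparse formula and message, exactly one pair has $\langle x,y\rangle=R$. All other pairs have $\langle x,y\rangle\le R/2$. We analyze this run.

**From inner products to anchors.** Let $Q=\lceil\sqrt D\rceil$ and $h=R/Q=\Theta(\sqrt D)$. Store the $S$ points $(x,0)\in\mathbb R^{D+1}$. As padding, store $S$ copies of each of $0,e_1,\dots,e_D$ and $e_{D+1}/Q$.

For a given $y$, describe a point $(x,\xi)$ by $x$ and its *height* $\xi+\langle y,x\rangle/Q$. This change of coordinates and its inverse both have norm at most $2$. Overwrite $D+2$ reserved points with

- $D+1$ *base points* of height $0$, with $x=-4\cdot\mathbf 1$ and $x=-4\cdot\mathbf 1+8De_i$ for $i\le D$;
- a *dummy point* of height $3h/4$, with $x=0$.

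Then make a query.

Let $p$ be the highest point. It is the stored partner of $y$, at height $h$, if there is one. Otherwise it is the dummy. Every non-base point $a\ne p$ has $x$-part in $[0,1]^D$. Its height is $\lambda$ times that of $p$, for some $0\le\lambda\le3/4$.

The point $(a-\lambda p)/(1-\lambda)$ then has height $0$ and $x$-part in $[-4,4]^D$. It therefore lies in the hull of the base points. So the whole set is exactly separable, and its $k=D+2$ anchors are the base points and $p$.

**Condition numbers.** Let $\beta=(\beta_0,\beta',\beta_p)\in\mathbf 1^\perp$, where $\beta_0$ belongs to the first base point and $\beta'\in\mathbb R^D$ to the other base points. In the new coordinates, the corresponding combination of anchors is
$$\big(8D\beta'+\beta_p(x_p+4\cdot\mathbf 1),\ \ \beta_p\cdot\mathrm{height}(p)\big).$$
Its norm $\nu$ is $O(D)\|\beta\|$. In the other direction, we obtain in turn
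$$|\beta_p|=O(\nu/\sqrt D),\qquad\|\beta'\|=O(\nu/D),\qquad|\beta_0|\le\sqrt D\|\beta'\|+|\beta_p|=O(\nu/\sqrt D).$$
Thus $\kappa=O(\sqrt D)$.

Represent each point $a$, in its original coordinates, by the row $4Q\,(B\mathbf 1+a,\ B\mathbf 1-a)$, where $B=\mathrm{poly}(D)$ is a large integer. These rows are non-negative and integral, and they have equal sums. The map is a similarity, so it preserves the anchors and $\kappa$.

The $k$ distinct padding rows span the row space and have smallest singular value at least $1/\mathrm{poly}(k)$. Each occurs at least $S$ times among the $m=O(kS)$ rows, all of norm $\mathrm{poly}(k)$. Hence $\kappa(A)\le\mathrm{poly}(k)$.

**Running time.** One run over all $y$ has $S\cdot\mathrm{poly}(v)$ operations, and $\kappa^2=O(v)$. Stop each run after ten times its promised expected time, and check every returned assignment against the formula. Runs that violate the promise can then do no harm. The correct run finds the solution with probability at least $2/3-1/10$.

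The total time is
$$2^{\gamma v/8}\,S^{2-\gamma}\,2^{o(v)}=2^{(1-3\gamma/8+o(1))v}.$$
This holds for every fixed $q$, contradicting randomized SETH. ∎

## 6 Conclusion

For anchors of bounded condition number, separable NMF can be maintained under arbitrary entry updates in amortized time polynomial in the rank and the word length, with a degree independent of the condition number. No sampling gap is needed, and small noise is tolerated. Under randomized SETH, the cost must grow exponentially with the condition number. For exactly separable windows of an append-only matrix, it need not depend on the condition number at all.

The bounds on the dependence on $\kappa$ do not match. We prove $2^{O(\kappa^{18})}$ and exclude $2^{o(\kappa^2)}$, and the constants in Section 3 are far from practical. Closing this gap, and extending Theorem 2 to noisy windows, remain open.
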